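# A Direct Sum Theorem for Feasibility Cuts in Benders Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

In the integrated aircraft routing and crew pairing problem, a single feasibility cut can forbid all individually infeasible short connections, whereas extreme rays forbid them one at a time. Mercier suggested that such savings might extend to subproblems made of independent or weakly linked blocks. We study this question for Benders decompositions with a linear feasibility subproblem and a master problem that chooses one of finitely many solutions in each of $N$ blocks. For independent blocks drawn from a fixed finite list, and for every $k$ above a constant, we determine within $O(k)$ the best lower bound that $k$ cuts with arbitrary coefficients can give. It is the Lagrangian bound of a reduced problem, and it can exceed the ordinary Lagrangian bound by $\Omega(N)$. For $N$ independent copies of one block, the number of cuts needed to prove optimality is therefore either bounded or linear in $N$, and a test on one block decides which. One linking constraint can break this dichotomy and make the number $\Theta(\log\log N)$. For copies of an airline block with a strictly feasible fractional solution cheaper than the optimum, and with an integer master problem, we also show that one standard way of bounding the dual subproblem takes linearly many iterations and the other exponentially many.

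**Key Words:** Benders decomposition; feasibility cuts; extreme rays; constraint aggregation; surrogate duality; aircraft routing; crew pairing.

## Introduction

A crew may use a *short connection* between two flight legs only if one aircraft flies both legs. Cordeau et al. (2001) and Cohn and Barnhart (2003) have built integrated models around this rule. When such a model is solved by the method of Benders (1962) with crew pairing as the master problem, the routing subproblem returns only feasibility cuts.

Mercier (2007) has compared the families of cuts proposed for this problem, together with two ways of bounding the dual subproblem. In model (a), each linking constraint has its own artificial variable. In model (b), one artificial variable is shared by all of them. Model (b) always yields extreme rays, yet model (a) can do better, because one sum of extreme rays forbids all *individually infeasible short connections* (IISC) at once. That paper ends by suggesting that the same effect might occur when the subproblem has independent or weakly linked blocks. The underlying question is whether $N$ blocks need $N$ times as many cuts as one block.

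Criteria for choosing a single cut have been given by Magnanti and Wong (1981), Fischetti et al. (2010), Brandenberg and Stursberg (2021), and Hosseini and Turner (2021). Birge and Louveaux (1988) have compared aggregated and separate optimality cuts. The best bound obtainable from one aggregated constraint is the surrogate dual (Glover (1975); Karwan and Rardin (1979)), and Müller et al. (2022) have studied its version with several constraints. Bradley (1971) has shown that equations in bounded integer variables can be merged by using rapidly growing multipliers. Chvátal and Hammer (1977) have shown that inequalities often cannot. Kaibel and Weltge (2015) have bounded the number of inequalities needed to describe a set of integer points, and Liu (2026) has found savings for Cartesian products in the related setting of extended formulations. The closest general tool is the Shapley–Folkman lemma, which limits the duality gap caused by $k$ constraints (Aubin and Ekeland (1976)). However, rounding its solution may violate those constraints, and Example 1 below shows that this obstacle is real. To our knowledge, the best bound from $k$ aggregated constraints has not been characterized, even for identical blocks.

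This paper makes four contributions. First, we generalize the removal of IISC to a reduction that shrinks each block to its *core*. A number of cuts independent of $N$ attains the Lagrangian bound of the cores. Second, and this is the main result, we prove that for independent blocks from a fixed finite list no other saving exists: $k$ cuts improve on that bound by $O(k)$, whatever their coefficients. For identical blocks this gives the bounded-or-linear dichotomy. Third, we show that model (a) takes exponentially many iterations on copies of any airline block satisfying a strict gap condition, when the master problem is solved in integers. Finally, we extend the bounds to two kinds of weak linking under strict feasibility assumptions, and show that a tight link produces intermediate growth rates.

Section 1 states the model. Section 2 introduces the core, and Section 3 proves the main theorem. Section 4 compares models (a) and (b), and Section 5 deals with linked blocks. The proofs of the lemmas are collected in Appendix A.

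## 1 Mathematical Formulation

For each block $j=1,\dots,N$, let $X_j\subset\mathbb R^{n_j}$ be a finite set of master solutions, with a cost function $c_j:X_j\to\mathbb R$ and a resource function $g_j:X_j\to[0,1]^m$. The subproblem of block $j$ is feasible on a polyhedron
$$P_j=\{x\mid \ell(x)\ge0,\ \ell\in\mathcal L_j\},$$
where $\mathcal L_j$ is a finite family of affine functions. The problem is

$$\text{Minimize}\quad\sum_{j}c_j(x_j)\tag{1}$$

subject to

$$x_j\in X_j\qquad(j=1,\dots,N)\tag{2}$$
$$\sum_j g_j(x_j)\le h\tag{3}$$
$$x_j\in P_j\qquad(j=1,\dots,N).\tag{4}$$

We assume that it is feasible and denote its value by $v^*$. The blocks are *independent* if $m=0$. Let $q=\max_j|X_j|$, and let $\omega$ be the largest difference between two costs in the same block.

The master problem is (1)–(3). A *feasibility cut* is any linear inequality valid for $P_1\times\dots\times P_N$. By Farkas' lemma, it is implied by an inequality

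$$\sum_j\sum_{\ell\in\mathcal L_j}\lambda_{j\ell}\,\ell(x_j)\ge0,\qquad\lambda\ge0,\tag{5}$$

so only cuts of this form need to be considered. Let $v(k)$ be the largest optimal value that the master problem can have after at most $k$ cuts are added. Let $\tau$ be the smallest $k$ with $v(k)=v^*$. Any procedure that proves optimality by adding feasibility cuts must add at least $\tau$ of them, even if it chooses them with full knowledge of the costs.

In an *airline block*, $b_r\in\{0,1\}^n$ lists the short connections of aircraft routing solution $r$. The set $X$ contains the short connection vectors of the crew solutions, and $c(x)$ is the least crew cost for $x$. The polyhedron $P$ consists of the vectors lying below a convex combination of the $b_r$. This is the extended crew pairing model of Cohn and Barnhart (2003). Its cuts are the inequalities $\alpha x\le\beta$ with $(\alpha,\beta)$ in the cone
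$$\Delta=\{(\alpha,\beta)\mid\alpha\ge0,\ \alpha b_r\le\beta\text{ for all }r\},$$
and we take for $\mathcal L$ the extreme rays of $\Delta$. Several independent airline blocks form one airline instance, whose routing solutions are tuples of block solutions. Each extreme ray of that instance involves at most one block, since (5) splits into its block terms.

Given subsets $Y_j\subseteq X_j$, let $\mu_j$ be a probability distribution on $Y_j$, and write $E_jf=\sum_x\mu_j(x)f(x)$. We will use the linear program

$$\min_\mu\Big\{\sum_jE_jc_j\ \Big|\ E_j\ell\ge0\ \ (\text{all }j,\ \ell\in\mathcal L_j),\quad\sum_jE_jg_j\le h\Big\}.\tag{6}$$

With $Y_j=X_j$, its value is the Lagrangian bound $v^L$ (Geoffrion (1974)). An infeasible program has value $+\infty$.

## 2 Savings from Aggregation

### 2.1 Rigid families and the core

Call a family $\Lambda\subseteq\mathcal L_j$ *rigid* on a set $Y\subseteq X_j$ if every point of $Y$ that satisfies all inequalities of $\Lambda$ satisfies them all at equality. A *reduction step* removes from $Y$ the points that violate a rigid family. Starting from $X_j$, we apply such steps until none removes a point. The remaining set is the *core* $Y_j$ of the block. The procedure is a discrete relative of facial reduction (Borwein and Wolkowicz (1981)).

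No point of $X_j\cap P_j$ is ever removed. A family that is rigid on a set is also rigid on its subsets. Hence, the final set of one sequence of steps survives every other sequence, and the core is unique. Let $v^C(h)$, or simply $v^C$, be the value of (6) on the cores. Then $v^L\le v^C\le v^*$.

For an IISC $s$, the single inequality $-x_s\ge0$ is rigid. The next example has no IISC.

**Example 1** *An airline block has six short connections, arranged in three pairs. A routing contains one connection from each pair, and all eight choices are possible. Three crew solutions have cost 0: each uses both connections of one pair and nothing else. A fourth has cost 1 and uses one connection from each pair.*

*Let $\ell_p(x)$ be one minus the number of connections that $x$ uses in pair $p$. On the four solutions, $(\ell_1,\ell_2,\ell_3)$ takes the values $(-1,1,1)$, $(1,-1,1)$, $(1,1,-1)$ and $(0,0,0)$. The family is rigid, and the core is the fourth solution.*

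*For $N$ copies, mixing the first three solutions gives $v^L=0$, while $v^C=v^*=N$. A proof of optimality by extreme rays takes $3N$ cuts. Yet the three cuts*
$$\sum_{j=1}^N2^j\,\ell_p(x_j)\ge0\qquad(p=1,2,3)$$
*suffice, because the last block that uses a solution of cost 0 makes one of them negative.*

### 2.2 Attaining the core bound

The growing multipliers of Example 1 are those used to merge equations. They apply to any sequence of reduction steps.

**Proposition 1** *For any number of blocks, $v(q)\ge v^C$.*

**Proof.** Number the removed points of block $j$ as $y_{j1},y_{j2},\dots$; there are at most $q-1$. Let $\rho_{ju}$ be the index of the step that removed $y_{ju}$. Let $\ell_{ju}$ be a member of the rigid family of that step with $\ell_{ju}(y_{ju})<0$. Every point that survives step $\rho_{ju}$ satisfies $\ell_{ju}=0$.

Sort the pairs (step, block) lexicographically, and let $\pi(\rho,j)$ be the position of $(\rho,j)$. For $u=1,\dots,q-1$, form the cut

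$$\sum_j\varepsilon^{\pi(\rho_{ju},j)}\,\ell_{ju}(x_j)\ge0,\tag{7}$$

where the sum runs over the blocks that have a $u$-th removed point.

Suppose that some component of $x$ lies outside its core. Among such components, let $x_{j^*}=y_{j^*u}$ be the one whose pair (removal step, block) comes first. Consider cut $u$. If block $j$ has a smaller exponent than $j^*$ in this cut, then $x_j$ survived step $\rho_{ju}$, by the choice of $j^*$. Its term is thus zero. The term of $j^*$ is negative, and all remaining terms have larger exponents. The cut is therefore violated for small $\varepsilon>0$. There are finitely many $x$, so one $\varepsilon$ serves for all, and cuts (7) confine every block to its core.

For the last cut, use in (5) optimal dual multipliers of the constraints $E_j\ell\ge0$ in (6), solved on the cores. By duality, replacing these constraints with their weighted sum does not change the value of (6). Every remaining master solution is feasible for the resulting program, and so costs at least $v^C$. □

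## 3 The Value of Further Cuts

We must now construct, for any $k$ cuts, an integer solution that satisfies all of them exactly and costs little more than $v^C$. We will set aside $O(k)$ blocks to create slack in the cuts. This slack will absorb the error made in rounding a solution of (6) on the other blocks. The difficulty is that a cut may have coefficients of widely different sizes, and that creating slack in one inequality may consume slack in another.

### 3.1 Creating slack

The first lemma shows that, in a core, slack can be created in a triangular order.

**Lemma 2** *The members of $\mathcal L_j$ that do not vanish identically on $Y_j$ can be partitioned into classes $\mathcal L_j^1,\dots,\mathcal L_j^{T_j}$, and points $p_{j1},\dots,p_{jT_j}\in Y_j$ can be chosen, so that every $\ell\in\mathcal L_j^t$ satisfies $\ell(p_{jt})>0$ and $\ell(p_{ju})=0$ for $u<t$.*

Scale each $\ell\in\mathcal L_j^t$ so that $\ell(p_{jt})=1$. Let $T\ge1$ be an integer upper bound on all $T_j$. Let $C\ge1$ be an upper bound on $|\ell(x)|$ for all $j$, $\ell\in\mathcal L_j$ and $x\in Y_j$. Put

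$$\theta=\frac1{4CT},\qquad\Gamma=21\,T\,(9C)^T.$$

If the blocks come from a fixed finite list, then $q$, $\omega$ and $\Gamma$ can be taken independent of $N$.

The second lemma selects the blocks to be set aside. We use the conventions $0/0=0$ and $a/0=\infty$ for $a>0$.

**Lemma 3** *Let $w^t_{ij}\ge0$ be given for $t\le T$, $i\le k$ and $j\le N$. There are disjoint sets $U_1,\dots,U_T\subseteq\{1,\dots,N\}$, whose union $U$ has at most $\Gamma k$ elements, such that:*

*(i) each $j\in U_t$ has $w^t_{ij}>0$ for some $i$;*

*(ii) for all $i$ and $t$,*
$$s_i^t:=\sum_{j\in U_t}w^t_{ij}-C\sum_{u>t}\sum_{j\in U_u}w^t_{ij}\ \ge\ 0;$$

*(iii) $\sum_iw^t_{ij}/s^t_i\le\theta$ for all $t$ and all $j\notin U$.*

The third lemma is the rounding argument of Beck and Fiala (1981), adapted to a choice among several points.

**Lemma 4** *For each $j$ in a finite set, let $\mu_j$ be a distribution on a finite set $Y_j$, and let $a_j(x)\in\mathbb R^d$ satisfy $\|a_j(x)\|_1\le1$ for $x\in Y_j$. For any costs $c_j$, there are points $x_j\in Y_j$ with*
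$$\sum_jc_j(x_j)\le\sum_jE_jc_j\qquad\text{and}\qquad\Big\|\sum_j\big(a_j(x_j)-E_ja_j\big)\Big\|_\infty\le2.$$

### 3.2 The main theorem

**Theorem 5** *For every $k\ge1$,*
$$v(k)\le v^C\big(h-(\Gamma k+4m)\mathbf 1\big)+\Gamma\omega k.$$
*In particular, if the blocks are independent and $k\ge q$, then*
$$v^C\le v(k)\le v^C+\Gamma\omega k.$$

**Proof.** Fix $k$ cuts of the form (5), with multipliers $\lambda_{ij\ell}$ for $i=1,\dots,k$. Define
$$f^t_{ij}=\sum_{\ell\in\mathcal L_j^t}\lambda_{ij\ell}\,\ell,\qquad w^t_{ij}=\sum_{\ell\in\mathcal L^t_j}\lambda_{ij\ell},$$
both being zero if $t>T_j$. By Lemma 2 and the scaling,

$$|f^t_{ij}|\le Cw^t_{ij}\ \text{ on }Y_j,\qquad f^t_{ij}(p_{jt})=w^t_{ij},\qquad f^t_{ij}(p_{ju})=0\quad(u<t).\tag{8}$$

The members of $\mathcal L_j$ that belong to no class vanish on $Y_j$. A point of $Y_1\times\dots\times Y_N$ thus satisfies all $k$ cuts if

$$\sum_jf^t_{ij}(x_j)\ge0\qquad(i\le k,\ t\le T).\tag{9}$$

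Apply Lemma 3 to the numbers $w^t_{ij}$. For $j\in U_t$, set $x_j=p_{jt}$, which exists by (i). From (8),

$$\sum_{j\in U}f^t_{ij}(x_j)\ge s^t_i.\tag{10}$$

Let $\mu$ be optimal for (6) on the cores, with right-hand side $h-(\Gamma k+4m)\mathbf 1$. If there is no such solution, there is nothing to prove. For $j\notin U$, let the vector $a_j(x)$ have an entry $2f^t_{ij}(x)/s^t_i$ for each pair $(i,t)$ with $s^t_i>0$, followed by the $m$ entries of $g_j(x)/(2m)$. By (8) and (iii),
$$\|a_j(x)\|_1\le2CT\theta+\tfrac12=1.$$
Choose the points $x_j$, $j\notin U$, by Lemma 4. Since $E_jf^t_{ij}\ge0$ for every $j$, we obtain

$$\sum_{j\notin U}f^t_{ij}(x_j)\ge-s^t_i.\tag{11}$$

This also holds when $s^t_i=0$, because (iii) then forces $w^t_{ij}=0$ for all $j\notin U$. Adding (10) and (11) gives (9).

Rounding increases the left-hand side of each constraint (3) by at most $4m$, and the blocks of $U$ increase it by at most $\Gamma k$. Hence, (3) holds. Rounding does not increase the cost, and each block of $U$ adds at most $\omega$. This proves the upper bound. The lower bound is Proposition 1. □

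The theorem is easy in one special case. Suppose that the blocks are independent airline blocks and that each has a crew solution with no short connection. One can then take a basic solution of the convexified master problem, which has at most $k$ fractional blocks, and give these blocks that crew solution. This shows that $v(k)\le v^L+\omega k$. Example 1, where $v(3)=v^L+N$, shows that no such bound holds in general.

### 3.3 Identical blocks

Consider $N$ independent copies of one block. Let $z^L\le z^C\le z^*$ be the Lagrangian bound, the core bound and the optimal value of a single copy, and let $\gamma=z^*-z^C$.

**Corollary 6** *If $\gamma=0$, then $\tau\le q$ for every $N$. If $\gamma>0$, then*
$$\frac{\gamma}{\Gamma\omega}\,N\le\tau\le qN,$$
*and, for $q\le k\le qN$,*
$$\gamma\big(\lfloor k/q\rfloor-1\big)\le v(k)-Nz^C\le\Gamma\omega k.$$

**Proof.** We have $v^C=Nz^C$ and $v^*=Nz^*$. The first claim is Proposition 1. The lower bound on $\tau$ and the upper bound on $v(k)$ follow from Theorem 5. All infeasible points of one block can be removed with at most $q$ cuts, which gives $\tau\le qN$. Doing this for $\lfloor k/q\rfloor-1$ blocks, and applying Proposition 1 to the others, gives the lower bound on $v(k)$. □

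Unless the cheapest point of $X$ already costs $z^*$, a proof of optimality by extreme rays needs a cut in every block. Combinations of extreme rays therefore save more than a constant factor exactly when $z^C=z^*$.

### 3.4 The size of the coefficients

The coefficients in (7) span a range that is exponential in $N$. We now show that a nearly exponential range cannot be avoided.

A *sunflower* is a family of sets whose pairwise intersections all equal the same kernel. Bell et al. (2021) have proved that there is a constant $c_0$ such that, for $D,s\ge2$, any family of at least $(c_0D\log s)^s$ sets of size $s$ contains a sunflower with $D$ members.

**Proposition 7** *Consider $N\ge2$ independent copies of a block with rational data. Take $k\ge1$ cuts $\sum_jf_{ij}(x_j)\ge0$, where each affine function $f_{ij}$ is nonnegative on $P$ and takes integer values in $[-H,H]$ on $X$, with $H\ge1$. The resulting master problem has value at most*
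$$Nz^L+O\big(k\log(2NH)\log N\big),$$
*where the constant depends only on the block.*

**Proof.** Write an optimal solution of (6) for one block, with $Y=X$, as the uniform distribution on a list $y_1,\dots,y_D$ of points of $X$, with $D\ge2$ and repetitions allowed. Let $s=\lceil kq\log_2(2NH+1)\rceil$. If $s>N$, the claim follows from $z^*\le z^L+\omega$, so assume that $s\le N$.

To a set $J$ of $s$ blocks, associate the table of values $\sum_{j\in J}f_{ij}(x)$, for $i\le k$ and $x\in X$. There are at most $2^s$ possible tables. Suppose that $N'\ge\max\{s,\,2c_0Ds\log s\}$ blocks are still unassigned. They contain at least $(N'/s)^s$ sets of size $s$, so at least $(c_0D\log s)^s$ of these sets share a table. Take a sunflower with $D$ members among them and delete its kernel. This leaves $D$ disjoint nonempty sets, of equal size and with a common table $F_i(x)$.

Assign $y_d$ to all blocks of the $d$-th set. Their total contribution to cut $i$ is $\sum_dF_i(y_d)$. This is nonnegative, because the mean of the $y_d$ lies in $P$. Their average cost is $z^L$. Repeat as long as possible, and give a point of $X\cap P$ to the $O(s\log s)$ remaining blocks. □

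Thus, when $z^L<z^C=z^*$, a bounded number of such cuts can prove optimality only if $H\ge2^{\Omega(N/\log N)}$.

## 4 Comparison of the Bounding Approaches

We return to airline blocks and to the procedures of Mercier (2007). At a master solution $\bar x$, both models maximize $\alpha\bar x-\beta$ over $\Delta$. Model (a) adds the constraints $\alpha_s\le1$. Model (b) adds $\sum_s\alpha_s\le1$ and returns an optimal extreme point, which lies on an extreme ray of $\Delta$. The primal subproblem (PSP) cuts and the Pareto-optimal cuts of model (a) are particular optimal solutions of model (a). The lifting procedure increases $\alpha$ within $\Delta$ and keeps $\beta$ fixed.

**Proposition 8** *Consider $N$ independent copies of an airline block without IISC, and solve the integer master problem to optimality at each iteration. Suppose that some convex combination of crew solutions of the block costs less than $z^*$ and satisfies every inequality of $\mathcal L$ strictly. Then model (b) generates $\Theta(N)$ cuts. Model (a) generates $2^{\Omega(N)}$ cuts, whichever optimal dual solutions are chosen and whether or not they are lifted. The constants depend only on the block.*

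**Proof.** Model (b) produces a new extreme ray at each iteration, and there are at most $|\mathcal L|N$ of them. Some crew solution costs less than $z^*$, so every block must receive a cut.

For model (a), let $\mu$ be the convex combination in the statement. Choose $\eta>0$ such that $Ec\le z^*-2\eta\omega$ and $E[\alpha x]\le(1-\eta)\beta$ for every $(\alpha,\beta)$ in the cone of one block. Call a master solution *cheap* if it costs at most $N(z^*-\eta\omega)$. A cheap solution has at least $\eta N$ infeasible blocks. As long as some cheap solution satisfies all current cuts, the master problem returns a cheap solution.

Consider a cut $\sum_j\alpha_jx_j\le\beta$ generated at a cheap solution $\bar x$, and let $\beta_j=\max_r\alpha_jb_r$. Before lifting, $\beta=\sum_j\beta_j$, we have $\beta_j\le n$, and each $\alpha_j$ is optimal for its own block. If $\bar x_j$ is infeasible, the choice $\alpha_j=\bar x_j$ has objective value at least 1. The optimal $\alpha_j$ then has an entry of at least $1/n$. Since there is no IISC, every entry of $\alpha_j$ is at most $\beta_j$. Hence,
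$$\beta\ge\eta N/n,\qquad0\le\alpha_jx\le n\beta_j\quad(x\in X).$$
Lifting cannot decrease any $\beta_j$ and keeps their sum at most $\beta$. It thus changes none of them, and these bounds remain true.

Now draw $x_1,\dots,x_N$ independently from $\mu$. By the inequality of Hoeffding (1963), the cut is violated with probability at most
$$\exp\Big(-\frac{2\eta^2\beta^2}{n^2\sum_j\beta_j^2}\Big)\le\exp\Big(-\frac{2\eta^2\beta}{n^3}\Big)\le\exp\Big(-\frac{2\eta^3N}{n^4}\Big).$$
By the same inequality, $x$ is cheap with probability at least $1-e^{-2\eta^2N}$. The cuts generated at cheap solutions must together remove all cheap solutions. Their number is therefore at least $(1-e^{-2\eta^2N})\,e^{2\eta^3N/n^4}$. □

For a block without IISC, the hypothesis holds whenever $z^L<z^*$ and some crew solution uses no short connection. That solution satisfies all of $\mathcal L$ strictly, so the core is $X$. By Corollary 6, model (b) is then within a constant factor of the best possible choice of cuts.

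The hypothesis also holds in Example 1. There, three cuts suffice, model (b) generates linearly many, and model (a) exponentially many. Note that the main experiments of Mercier (2007) use a linear master problem, to which Proposition 8 does not apply.

## 5 Weakly Linked Blocks

### 5.1 Linking constraints with slack

Suppose that (6), on the cores, has a solution that leaves a slack of at least $\rho N$ in every constraint (3), with $\rho>0$. Mixing it with an optimal solution shows that $v^C(h-e\mathbf 1)\le v^C(h)+e\omega/\rho$ for $0\le e\le\rho N$. Together with Proposition 1 and Theorem 5, this gives, for $k\ge q$,
$$v^C\le v(k)\le v^C+\Gamma\omega k+(\Gamma k+4m)\,\omega/\rho.$$
If $\Gamma k+4m>\rho N$, the upper bound follows instead from $v^*\le v^C+N\omega$. For blocks from a fixed finite list and fixed $\rho$, the core bound is thus still correct within $O(k+m)$.

### 5.2 Subproblem constraints shared by several blocks

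Let $m=0$, and replace (4) with a finite system $\ell(x)\ge0$, $\ell\in\mathcal L$, where
$$\ell(x)=\ell_0+\sum_{j\in J(\ell)}\ell_j(x_j),\qquad0\le\ell_j\le C\ \text{ on }X_j.$$
Two blocks are *adjacent* if they lie in a common set $J(\ell)$. Cuts, $v(k)$ and $v^L$ are defined as before, using this system.

**Proposition 9** *Suppose that $|J(\ell)|\le D$ for all $\ell$ and that each block has at most $D$ neighbors. Suppose also that some master solution $x^0$ satisfies $\ell(x^0)\ge1$ for all $\ell$. For every $\varepsilon\in(0,1)$, there is a constant $\Gamma'=\Gamma'(\varepsilon,C,D)$ such that*
$$v^L\le v(k)\le v^L+\omega(\varepsilon N+\Gamma'k)\qquad(k\ge1).$$

**Proof.** One cut attains $v^L$, by duality. For the upper bound, write cut $i$ as $\sum_\ell\lambda_{i\ell}\ell\ge0$ with $\sum_\ell\lambda_{i\ell}=1$. Let $w_j=\sum_i\sum_{\ell:\,j\in J(\ell)}\lambda_{i\ell}$, so that $\sum_jw_j\le Dk$. Put $\delta=\varepsilon/(4C)$ and $U=\{j\mid w_j>\delta\}$. Then $|U|\le Dk/\delta$.

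Let $\kappa=\varepsilon/(2CD)$, and define
$$\phi_j=\max\{\varepsilon,\ 1-\kappa\,\mathrm{dist}(j,U)\},$$
where distances are taken in the adjacency graph. Take an optimal solution $\mu$ for $v^L$, and in each block move a fraction $\phi_j$ of the probability to $x^0_j$.

Fix $\ell$. If all blocks of $J(\ell)$ used the smallest of their fractions, the expectation of $\ell$ would be at least $\varepsilon$. Their fractions differ by at most $\kappa$, so the true expectation is at least $\varepsilon-DC\kappa=\varepsilon/2$. Every cut thus has an expected slack of at least $\varepsilon/2$.

The blocks of $U$ are already fixed at $x^0_j$. For each other block, the vector of its contributions to the $k$ cuts has $\ell_1$-norm at most $C\delta$. Lemma 4 rounds these blocks while changing each cut by at most $2C\delta=\varepsilon/2$. The resulting solution satisfies all cuts and costs at most $v^L+\omega\sum_j\phi_j$. Finally,
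$$\sum_j\phi_j\le\varepsilon N+|U|(D+1)^{\lceil1/\kappa\rceil}.\qquad\square$$

Under these assumptions, with $C$, $D$ and $\omega$ fixed, a Lagrangian gap of order $N$ can only be closed by $\Omega(N)$ cuts.

### 5.3 A tight linking constraint

The dichotomy can fail when the slack in a linking constraint is small. Consider an airline block with two short connections $A$ and $B$, and two routings, $\{A\}$ and $\{B\}$. The crew solutions $\{A,B\}$, $\{A\}$ and $\emptyset$ cost 0, 3 and 4, respectively. Take $N\ge3$ copies and add to the master problem the single constraint $\sum_jx_{jB}\le r$, where $r$ is an integer with $1\le r\le N$.

Following Dushnik (1950), let $d(N)$ be the smallest number of linear orders on $N$ elements such that, for every element and every two other elements, some order places the first above the other two. Spencer (1971) has proved that $d(N)=\Theta(\log\log N)$.

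**Proposition 10** *For this instance, $\tau=d(N)$ if $r=1$. For general $r$, $\tau=\Omega(r)$ and $\tau=O(r\log N)$. For every $r$, a proof of optimality by extreme rays needs $N$ cuts.*

**Proof.** We have $v^*=3N$. Let $J$ and $Z$ be the sets of blocks that use $\{A,B\}$ and $\emptyset$, respectively. The solutions to be removed are those with $|J|\le r$ and $|Z|<3|J|$. Taking $J=\{j\}$ and $Z=\emptyset$ shows that each block needs its own extreme ray.

Given a linear order, let $w_j$ be 2 raised to the rank of $j$. The cut $\sum_jw_j(1-x_{jA}-x_{jB})\ge0$ is violated whenever the top element of $J\cup Z$ lies in $J$. For $r=1$, this gives $\tau\le d(N)$. In general, a random order removes a given solution with probability at least $1/4$. There are at most $(2N+1)^{4r}$ solutions to remove, so $O(r\log N)$ orders suffice.

Conversely, any cut is implied by one with $\beta=\sum_jw_j$, where $w_j=\max\{\alpha_{jA},\alpha_{jB}\}$. Block $j$ contributes to the slack of this cut at least $-w_j$ if $j\in J$, exactly $w_j$ if $j\in Z$, and at least 0 otherwise. If the cut removes the solution with $J=\{j\}$ and $Z=\{j',j''\}$, then $w_j>w_{j'}+w_{j''}$. Sorting the blocks by $w$ for each cut thus gives a family of orders as in the definition of $d(N)$. Hence, $\tau\ge d(N)$.

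Finally, fix $N-r$ blocks at $\{A\}$. They contribute nonnegative slack to every cut, and the linking constraint no longer restricts the other $r$ blocks. These have $z^*=3$. Their core is all of $X$, since $\emptyset$ is strictly feasible, and mixing $\emptyset$ with $\{A,B\}$ gives $z^C\le2$. Corollary 6 yields $\tau=\Omega(r)$. □

With $r=\lceil N^a\rceil$, every growth rate $N^{a+o(1)}$, $0<a<1$, is obtained from one fixed block and one linking constraint.

## 6 Conclusion

For independent blocks drawn from a fixed finite list, each with finitely many master solutions, this paper has determined what can be gained by combining extreme rays. A bounded number of cuts removes the points excluded by rigid families and attains the Lagrangian bound of what remains. Beyond that bound, $k$ cuts gain only $O(k)$. The saving observed for individually infeasible short connections is the simplest case of this reduction.

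The results also qualify the practical value of aggregation. For identical blocks, going substantially beyond the ordinary Lagrangian bound with a bounded number of cuts requires nearly exponential coefficients. The equal-weight aggregation of model (a) is exponentially slower than extreme rays under the assumptions of Proposition 8.

Three questions remain open. We do not know how $\Gamma$ must depend on the block, or what replaces the core when the master problem has continuous variables. We also have no classification of the growth rates that tight linking constraints can produce.

## Appendix A

**Proof of Lemma 2.** Let $\Lambda_1$ contain the members of $\mathcal L_j$ that do not vanish identically on $Y_j$. A nonempty family $\Lambda_t\subseteq\Lambda_1$ cannot be rigid on $Y_j$. If it were, then, since no reduction step removes a point, every point of $Y_j$ would satisfy it, and would do so at equality. Hence, some $p_{jt}\in Y_j$ satisfies all of $\Lambda_t$ and at least one member strictly. Let $\mathcal L_j^t$ contain the members satisfied strictly, and put $\Lambda_{t+1}=\Lambda_t\setminus\mathcal L_j^t$. All members of $\Lambda_{t+1}$ vanish at $p_{jt}$. Continue until the family is empty.

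**Proof of Lemma 3.** We build the sets one index at a time, starting from empty sets, and $s_i^t$ denotes the current value of the expression in (ii). An index is *free* if it has not been chosen. The *score* of a free index $j$ in class $t$ is $\sum_iw^t_{ij}/s^t_i$. Class $t$ becomes *prepared*, and stays so, the first time that all free indices have a score of at most $\theta/4$ in it. A class is *active* if it is not prepared, or if some free index has a score above $\theta$ in it.

While an active class exists, take the smallest one, $t$, and add an index to $U_t$ as follows:

1. If some row $i$ has a free index with $w^t_{ij}>s^t_i$, choose a free index that maximizes $w^t_{ij}$ for this row.
2. Otherwise, choose a free index of largest score in class $t$.

Each step uses a free index, so the process ends. Chosen indices have positive score, which gives (i), and (iii) holds at the end.

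A choice made for a class smaller than $t$ does not change $s^t$. A choice for a larger class is made only when $t$ is inactive. The chosen index then has a score of at most $\theta$ in class $t$, so each $s^t_i$ loses at most a fraction $C\theta\le1/4$ of its value. This proves (ii), and shows that positive values stay positive. It remains to count the choices made for a fixed class $t$, whose superscript we now drop.

*Before the class is prepared.* No larger class acts, so the $s_i$ only increase. Rule 1 is used at most once for each row, and these uses come first. Afterwards, $w_{ij}\le s_i$ for all $i$ and all free $j$, and the largest free score never increases. Rows with $s_i=0$ have no positive free entry and can be ignored.

Fix $\sigma>0$, and suppose that rule 2 makes $M$ choices with a score in $(\sigma,2\sigma]$. They are consecutive among the choices for this class. Let $\bar s$ and $s$ be the values just before the first and just after the last. Since $\ln(1+a)\ge a/2$ on $[0,1]$, each choice raises $\sum_i\ln s_i$ by at least $\sigma/2$. Each of the $M$ indices has a score of at most $2\sigma$ with respect to $\bar s$. By concavity,
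$$\frac{M\sigma}2\le\sum_i\ln\frac{s_i}{\bar s_i}\le k\ln\Big(1+\frac{2M\sigma}k\Big).$$
The inequality $a/2\le\ln(1+2a)$ fails for $a\ge5$, so $M\le5k/\sigma$. All scores chosen in this period exceed $\theta/4$. Summing over $\sigma=\theta/4,\ \theta/2,\ \theta,\dots$ bounds the number of choices in this period by $k+40k/\theta\le41k/\theta$.

*After the class is prepared.* Let $\bar s$ now be the values at the time of preparation. Rows with $\bar s_i=0$ never change again and are ignored. Let $\Phi=\sum_i\ln(s_i/\bar s_i)$. Suppose that $M$ further choices are made for this class, and $M'$ for larger classes.

Each of the former has a score above $\theta$, and raises $\Phi$ by at least $\ln(1+\theta)\ge\theta/2$. Each of the latter lowers $\Phi$ by at most $2C\theta$, since $-\ln(1-a)\le2a$ on $[0,1/2]$. On the other hand, every index that was free at the time of preparation has a score of at most $\theta/4$ with respect to $\bar s$. The final value of $\Phi$ is thus at most $M\theta/4$. Hence,
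$$M\theta/2-2C\theta M'\le M\theta/4,$$
that is, $M\le8CM'$.

We have shown that $|U_t|\le41k/\theta+8C\sum_{u>t}|U_u|$. Solving this recurrence from $t=T$ downwards gives
$$|U|\le\frac{41k}{\theta}\cdot\frac{(8C+1)^T}{8C}\le21\,T(9C)^Tk.$$

**Proof of Lemma 4.** Treat the probabilities $\mu_j(x)$ as variables, and call a variable *floating* if it lies strictly between 0 and 1. Suppose that $F>0$ variables are floating. They belong to at most $F/2$ blocks. Call a coordinate of $\mathbb R^d$ *heavy* if the absolute values of its entries in the vectors $a_j(x)$, summed over the floating variables, exceed 2. Fewer than $F/2$ coordinates are heavy.

There is thus a nonzero direction, supported on the floating variables, that preserves the total probability of each block and the heavy coordinates of $\sum_jE_ja_j$. Orient it so that the cost does not increase, and move until a variable reaches 0 or 1. Repeat until no variable floats. A coordinate does not change while it is heavy. Once it is no longer heavy, it never becomes heavy again, and it changes by at most 2 in total.
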